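\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1:}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reflection based proof of the RDT upper bounds\\ on the largest average submatrix values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the largest average of a submatrix of a standard Gaussian matrix when all dimensions grow proportionally. Stojnic \cite{Sto26} bounded this value by two explicit expressions, obtained from plain and lifted Random Duality Theory (RDT). We give a short proof of his theorem from first principles. 1) The bounds follow from one reflection of Gaussian space and the inequality $a\le\nu+(a-\nu)_+$. No comparison theorem, strong duality, or concentration inequality is invoked. 2) One change of measure gives the exact limits of both random duals. 3) Two elementary estimates give the behavior of the lifted bound for small submatrices, with explicit error terms.

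\vspace*{0.2in}\noindent{\bf Index Terms: Largest average submatrix; Random duality theory (RDT); Reflection.}

\section{Introduction}

The largest average submatrix problem asks for $k_1$ rows and $k_2$ columns of an $m\times n$ matrix whose common entries have the largest possible mean $\xi$. It arises in biclustering \cite{SWPN09}, where the value of $\xi$ for a matrix of pure noise is the benchmark against which an observed cluster is judged. It is also a standard test case for gaps between the optimum of a random problem and what efficient algorithms can reach \cite{GL18}.

For Gaussian matrices with $m,n,k_1,k_2$ of the same order, explicit upper bounds on $\xi$ were obtained in \cite{Sto26}. This paper gives a simpler proof of that result. We first fix the notation and state what is to be proved.

\section{Technical preliminaries, prior work, and contributions}

\subsection{Mathematical setup}

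Let the entries of $A\in\mR^{m\times n}$, $\h\in\mR^m$, $\g\in\mR^n$, and the scalar $z$ be independent standard normals. Their density is $\varphi$ and their distribution function is $\Phi$. As $n\to\infty$, assume that
\[
m/n\to\alpha,\qquad k_1/n\to\beta_1\in(0,\alpha),\qquad k_2/n\to\beta_2\in(0,1).
\]
Remark \ref{rem:end} covers the endpoints $\beta_1=\alpha$ and $\beta_2=1$. To treat rows and columns together, put $(d_1,d_2)=(m,n)$, $(\alpha_1,\alpha_2)=(\alpha,1)$, and $p_j=\beta_j/\alpha_j$.

Let $\cS_\y$ and $\cS_\x$ be the sets of unit vectors in $\{0,k_1^{-1/2}\}^m$ and $\{0,k_2^{-1/2}\}^n$, and set
\[
M=\max_{\x\in\cS_\x,\,\y\in\cS_\y}\y^TA\x,\qquad
\xi=\frac{M}{\sqrt{k_1k_2}},\qquad
U_1=\max_{\y\in\cS_\y}\h^T\y,\qquad
U_2=\max_{\x\in\cS_\x}\g^T\x .
\]
Thus $\xi$ is the largest average of a $k_1\times k_2$ submatrix of $A$. For a random variable $X$ with all exponential moments, write
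\[
[X]_t=\frac1t\log\mE e^{tX}\quad(t>0),\qquad [X]_0=\mE X .
\]
This quantity is continuous in $t\ge0$, monotone in $X$, and additive over independent summands. Also $[aX]_t=a[X]_{at}$ for $a>0$, $[z]_t=t/2$, and $[X]_t\ge\mE X$ by Jensen's inequality. The plain and lifted \emph{random duals} of \cite{Sto26} are
\[
L=\frac{U_1+U_2}{\sqrt{k_1k_2}},\qquad
L^{(2)}=\frac{1}{\sqrt{k_1k_2}}\inf_{t>0}\Big(-\frac t2+[U_1]_t+[U_2]_t\Big).
\]
To describe their limits, define
\begin{align}
J(\lambda,\nu)&=\mE e^{\lambda(z-\nu)_+}=\Phi(\nu)+e^{\lambda^2/2-\lambda\nu}\,\Phi(\lambda-\nu),\label{eq:J}\\
f(c,\nu_1,\nu_2)&=-\frac c2+\sum_{j=1}^2\Big(\frac{\alpha_j}{c}\log J\big(c/\sqrt{\beta_j},\nu_j\big)+\nu_j\sqrt{\beta_j}\Big),\label{eq:f}
\end{align}
and
\begin{equation}\label{eq:B}
B^{(2)}=\frac{1}{\sqrt{\beta_1\beta_2}}\inf_{c>0,\,\nu_1,\nu_2\in\mR}f(c,\nu_1,\nu_2),\qquad
B=\frac{1}{\sqrt{\beta_1\beta_2}}\sum_{j=1}^2\frac{\alpha_j}{\sqrt{\beta_j}}\,\varphi\big(\Phi^{-1}(1-p_j)\big).
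\end{equation}
The main result of \cite{Sto26} (Theorem 6 there, together with the closed form in Theorem 3) is
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\sqrt n\,\mE\xi\;\le\;\lim_{n\to\infty}\sqrt n\,L^{(2)}=B^{(2)}\;\le\;\lim_{n\to\infty}\sqrt n\,\mE L=B .
\end{equation}
In the notation of that paper, $c$ is $c_3$, $J(c/\sqrt\beta,\nu)$ is $I^{(2)}(c_3,\nu;\beta)$, and $\varphi(\Phi^{-1}(1-p))$ is $e^{-(\mathrm{erfinv}(1-2p))^2}/\sqrt{2\pi}$. We write $\limsup$ on the left because convergence of $\sqrt n\,\mE\xi$ is proved neither there nor here.

\subsection{Relevant prior work}

\topic{Submatrix values} For $m=n$ and $k_1=k_2=k$ fixed or slowly growing, $\xi\sim2\sqrt{\log(n)/k}$ \cite{BDN17}. Algorithms in this regime are analyzed in \cite{GL18}. For $k=\beta n$, the replica computation of \cite{EKOZ24} predicts that the limit of $\sqrt n\,\xi$ behaves like $2\sqrt{\log(1/\beta)/\beta}$ as $\beta\to0$.

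\topic{The RDT proof} The only earlier proof of (\ref{eq:main}) that we know is the one in \cite{Sto26}. It compares $\y^TA\x+z$ with $\h^T\y+\g^T\x$ by quoting the theorems of Slepian \cite{Sle62} and Gordon \cite{Gor85}, first for means and then for exponential moments. It evaluates the plain dual through Lagrangian strong duality and concentration. It evaluates the lifted dual by exchanging a minimum with an expectation.

We keep this pair of processes, which goes back to Chevet \cite{Che78} and Gordon \cite{Gor85}. We also keep Stojnic's idea of using exponential moments, which is built into the definition of $L^{(2)}$. See \cite{Sto13} for his earlier treatment of bilinear forms over sign vectors.

\topic{Comparison inequalities} Theorem \ref{thm:refl} below is a known consequence of Slepian's inequality. The usual proofs of such comparisons interpolate between the two processes, replace the maximum by a smooth function, integrate by parts, check the signs of a Hessian, and remove the smoothing \cite{Kah86,Cha05}. Geometric proofs and extensions to elliptically contoured laws are also classical \cite{Cha63,DG72,JPP83}. We interpolate along a circular arc, as in the Maurey--Pisier argument \cite{Pis86}, and replace all the remaining steps by a reflection. We have not seen this step in the literature.

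\topic{Sums of largest entries} Bounding the sum of the $k$ largest entries of a vector through a threshold is standard \cite{RU00,OT03}. It is the easy half of the duality used in \cite{Sto26}. The change of measure in Section \ref{sec:exact} is the one from the lower bound in Cram\'er's theorem \cite{DZ98}.

\subsection{Our contributions}

None of the results cited above is used in our proofs.

\begin{itemize}
\item Upper bounds: Section \ref{sec:upper} proves the bounds on $\xi$ in about a page, for all finite dimensions. The maximum is differentiated directly, with no smoothing and no integration by parts.

\item Exact limits: Section \ref{sec:exact} proves both equalities in (\ref{eq:main}) at once, using only the variance of a binomial variable. The plain dual is the case $c=0$. This also justifies, in the limit, the exchange of minimum and expectation in \cite[(50)--(51)]{Sto26}, which for finite $n$ is only an inequality.

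\item Square case: Section \ref{sec:square} recovers the corollaries of \cite{Sto26}. For $\beta\to0$, a direct two-sided estimate replaces the asymptotic solution of the stationarity equations.
\end{itemize}

\section{Upper-bounding $\xi$ via a reflection}\label{sec:upper}

The argument has two steps:
\begin{enumerate}
\item \emph{Separating rows from columns}
\item \emph{Separating the coordinates.}
\end{enumerate}

\subsection{Separating rows from columns}

We rotate one process into the other and follow the index that currently attains the maximum. A reflection turns each outcome in which this index is rising into one in which it attains the same maximum and is falling at the same speed. So on average the maximum can only fall.

\begin{theorem}\label{thm:refl}
For all dimensions and all $t\ge0$,
\begin{equation}\label{eq:refl}
[M]_t\le-\frac t2+[U_1]_t+[U_2]_t .
\end{equation}
In particular, $\mE\xi\le L^{(2)}\le\mE L$.
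\end{theorem}

\begin{proof}
By continuity we may take $t>0$. For $s=(\x,\y)\in\cS_\x\times\cS_\y$ and $\theta\in[0,\pi/2]$, let
\[
H_s=(\y^TA\x+z)\sin\theta+(\h^T\y+\g^T\x)\cos\theta,
\]
and let $H_s'$ be its derivative in $\theta$. Then $\mE(H_s')^2=2$, and for any index $r=(\tilde\x,\tilde\y)$,
\begin{equation}\label{eq:kappa}
\kappa_{rs}\triangleq\mE H_rH_s'=\sin\theta\cos\theta\,(1-\x^T\tilde\x)(1-\y^T\tilde\y)\ge0,\qquad\kappa_{ss}=0 .
\end{equation}
Almost surely the sinusoids $\theta\mapsto H_s$ are distinct, so they meet at only finitely many $\theta$. Integrating the derivative of $e^{t\max_sH_s}$ therefore gives
\begin{equation}\label{eq:ftc}
\mE e^{t(M+z)}-\mE e^{t(U_1+U_2)}=t\int_0^{\pi/2}\sum_s\mE(H_s'W_s)\,d\theta,
\qquad W_s\triangleq e^{tH_s}\mathbf 1\{H_s\ge H_r\text{ for all }r\}.
\end{equation}
Fubini's theorem applies because $\mE|H_s'|e^{tH_s}\le\sqrt2\,e^{2t^2}$.

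Fix $\theta$ and $s$. View $\omega=(A,z,\h,\g)$ as one standard Gaussian vector and write $H_s'=v^T\omega$, where $\|v\|_2^2=2$. The map $R\omega=\omega-(v^T\omega)v$ is an orthogonal reflection, so it preserves the law of $\omega$. Each $H_r$ is linear in $\omega$, and its coefficient vector has inner product $\kappa_{rs}$ with $v$. Hence
\[
H_s'\circ R=-H_s',\qquad H_r\circ R=H_r-\kappa_{rs}H_s' .
\]
If $H_s'>0$, then by (\ref{eq:kappa}) the reflection leaves $H_s$ unchanged and raises no $H_r$, so $W_s\circ R\ge W_s$. Substituting $R\omega$ for $\omega$ on the event $\{H_s'<0\}$, we find
\[
\mE(H_s'W_s)=\mE\big((H_s')_+\,(W_s-W_s\circ R)\big)\le0 .
\]
By (\ref{eq:ftc}), $[M+z]_t\le[U_1+U_2]_t$, which is (\ref{eq:refl}) by independence. Finally, $\mE M\le[M]_t$ gives $\mE\xi\le L^{(2)}$, and letting $t\to0$ in the definition of $L^{(2)}$ gives $L^{(2)}\le\mE L$.
\end{proof}

\subsection{Separating the coordinates}

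Let $T_{d,k}$ be the sum of the $k$ largest of $d$ independent standard normals $z_1,\dots,z_d$. Since $U_j$ has the law of $T_{d_j,k_j}/\sqrt{k_j}$,
\begin{equation}\label{eq:scale}
\frac{[U_j]_{c\sqrt n}}{\sqrt n}=\frac{1}{\sqrt{nk_j}}\,[T_{d_j,k_j}]_{c\sqrt{n/k_j}} .
\end{equation}
For every real $\nu$ we have $z_i\le\nu+(z_i-\nu)_+$, and so
\begin{equation}\label{eq:thr}
T_{d,k}\le k\nu+\sum_{i=1}^d(z_i-\nu)_+ .
\end{equation}
The summands on the right are independent. Thus, for $\lambda\ge0$,
\begin{equation}\label{eq:F}
\frac1d[T_{d,k}]_\lambda\le F(k/d,\lambda,\nu),\qquad F(p,\lambda,\nu)\triangleq p\nu+[(z-\nu)_+]_\lambda .
\end{equation}
Together, the two steps give the following bound.

\begin{theorem}\label{thm:finite}
Let $f_n$ be the function (\ref{eq:f}) with $m/n$, $k_1/n$, $k_2/n$ in place of $\alpha,\beta_1,\beta_2$. For all $c>0$ and $\nu_1,\nu_2\in\mR$,
\begin{equation}\label{eq:finite}
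\sqrt n\,\mE\xi\le\frac{n}{\sqrt{k_1k_2}}\,f_n(c,\nu_1,\nu_2).
\end{equation}
Consequently $\limsup_{n\to\infty}\sqrt n\,\mE\xi\le B^{(2)}$.
\end{theorem}

\begin{proof}
By (\ref{eq:refl}), (\ref{eq:scale}), and (\ref{eq:F}), $\mE M\le[M]_{c\sqrt n}\le\sqrt n\,f_n(c,\nu_1,\nu_2)$. This is (\ref{eq:finite}). Now let $n\to\infty$ and then take the infimum over $c,\nu_1,\nu_2$.
\end{proof}

\begin{remark}
Markov's inequality, applied to the same exponential moment, shows that $\sqrt n\,\xi$ exceeds the right side of (\ref{eq:finite}) by $\epsilon>0$ with probability at most $e^{-c\epsilon\sqrt{k_1k_2}}$.
\end{remark}

\section{Evaluating the random duals via a change of measure}\label{sec:exact}

To obtain the two equalities in (\ref{eq:main}), we show that (\ref{eq:thr}) loses only $o(d)$ when $\nu$ is chosen well.

\subsection{Handling both duals together}

\begin{theorem}\label{thm:top}
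Let $G(p,\lambda)=\inf_\nu F(p,\lambda,\nu)$ and let $\cK\subset(0,1)\times[0,\infty)$ be compact. On $\cK$ the infimum is attained and $G$ is continuous. There is a constant $C_\cK$ such that
\begin{equation}\label{eq:top}
0\le G(k/d,\lambda)-\frac1d[T_{d,k}]_\lambda\le C_\cK\,d^{-1/4}\qquad\text{whenever }(k/d,\lambda)\in\cK .
\end{equation}
Moreover, $G(p,0)=\varphi(\Phi^{-1}(1-p))$.
\end{theorem}

\begin{proof}
The function $F$ is jointly continuous, also at $\lambda=0$, because $\log J$ is smooth and vanishes there. Jensen's inequality gives $F\ge p\nu+(-\nu)_+\ge\min(p,1-p)|\nu|$, while $F(p,\lambda,0)$ is bounded on $\cK$. So for $(p,\lambda)\in\cK$ the infimum can be restricted to one compact interval. Hence it is attained and continuous.

Let $\nu$ be a minimizer. Let $\tilde\mP$ be the law under which $z_1,\dots,z_d$ are independent with density $e^{\lambda(u-\nu)_+}\varphi(u)/J(\lambda,\nu)$. The condition $\partial_\nu F=0$ reads
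\begin{equation}\label{eq:stat}
\tilde\mP(z_1>\nu)=p .
\end{equation}
For $\lambda=0$ this gives $\nu=\Phi^{-1}(1-p)$ and $G(p,0)=\mE\, z\mathbf 1\{z>\nu\}=\varphi(\nu)$.

Now take $p=k/d$. By (\ref{eq:stat}), the number $N$ of $z_i$ above $\nu$ is binomial with mean $k$ under $\tilde\mP$, so $\tilde\mE|N-k|\le\sqrt d$. With $z_{(1)}\ge\dots\ge z_{(d)}$ the ordered sample, the slack in (\ref{eq:thr}) is
\[
\Delta=\sum_{i\le N}(z_{(i)}-\nu)-\sum_{i\le k}(z_{(i)}-\nu).
\]
Only $|N-k|$ terms survive the cancellation. Applying Cauchy--Schwarz to the sum and then to the expectation,
\[
\tilde\mE\Delta\le\big(\tilde\mE|N-k|\big)^{1/2}\big(d\,\tilde\mE(z_1-\nu)^2\big)^{1/2}\le C_\cK\,d^{3/4},
\]
since $\lambda$ and $\nu$ are bounded. For $\lambda>0$, the definition of $\tilde\mP$ and Jensen's inequality give
\[
[T_{d,k}]_\lambda=d\,G(p,\lambda)+\frac1\lambda\log\tilde\mE e^{-\lambda\Delta}\ge d\,G(p,\lambda)-\tilde\mE\Delta .
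\]
For $\lambda=0$ the two outer expressions are equal. This proves the right inequality in (\ref{eq:top}). The left one is (\ref{eq:F}).
\end{proof}

We can now state and prove the full result.

\begin{theorem}[{\cite[Theorems 3 and 6]{Sto26}}]\label{thm:main}
With $B^{(2)}$ and $B$ as in (\ref{eq:B}),
\[
\limsup_{n\to\infty}\sqrt n\,\mE\xi\;\le\;\lim_{n\to\infty}\sqrt n\,L^{(2)}=B^{(2)}\;\le\;\lim_{n\to\infty}\sqrt n\,\mE L=B .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:refl}, only the two limits need proof. Put $\Psi_n(c)=-c/2+n^{-1/2}\sum_j[U_j]_{c\sqrt n}$, so that
\[
\sqrt n\,L^{(2)}=\frac{n}{\sqrt{k_1k_2}}\inf_{c>0}\Psi_n(c),\qquad
\sqrt n\,\mE L=\frac{n}{\sqrt{k_1k_2}}\,\Psi_n(0).
\]
By (\ref{eq:scale}) and Theorem \ref{thm:top}, uniformly for $c$ in bounded subsets of $[0,\infty)$,
\begin{equation}\label{eq:Psi}
\Psi_n(c)\longrightarrow\Psi(c)\triangleq-\frac c2+\sum_{j=1}^2\frac{\alpha_j}{\sqrt{\beta_j}}\,G\big(p_j,c/\sqrt{\beta_j}\big).
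\end{equation}
Each $U_j$ is a maximum of standard normals, so $[U_j]_t\ge t/2$. Thus $\Psi_n(c)\ge c/2$ and $\Psi(c)\ge c/2$. Since $\Psi_n(0)$ is bounded, all the infima over $c$ can be restricted to one bounded interval, and so $\inf\Psi_n\to\inf\Psi$. Finally, $\Psi(c)=\inf_{\nu_1,\nu_2}f(c,\nu_1,\nu_2)$ for $c>0$, and $\Psi(0)=\sqrt{\beta_1\beta_2}\,B$.
\end{proof}

\begin{remark}\label{rem:end}
The theorem also holds when $p_j=1$, with $\varphi(-\infty)=0$. Indeed, as $\nu\to-\infty$, $F(1,\lambda,\nu)=[\max(z,\nu)]_\lambda$ decreases to $G(1,\lambda)=\lambda/2$, locally uniformly in $\lambda$ by Dini's theorem. In the other direction, $T_{d,k}\ge\frac kd\sum_iz_i$ gives $\frac1d[T_{d,k}]_\lambda\ge(k/d)^2\lambda/2$. With (\ref{eq:F}), these two facts again give (\ref{eq:Psi}).
\end{remark}

\subsection{Specializing to square matrices}\label{sec:square}

Let $\alpha=1$, $\beta_1=\beta_2=\beta\in(0,1)$, and $\nu_0=\Phi^{-1}(1-\beta)$. Then
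\[
B=\frac{2\varphi(\nu_0)}{\beta^{3/2}},\qquad B^{(2)}=\frac1\beta\min_{c\ge0}\Psi(c).
\]
The first corollary gives the closed form of \cite[Corollary 3]{Sto26} and a condition under which lifting helps.

\begin{corollary}
Let $\hat c\ge0$ minimize $\Psi$, let $\hat\nu$ minimize $F(\beta,\hat c/\sqrt\beta,\cdot)$, and set
\[
\hat J=J(\hat c/\sqrt\beta,\hat\nu),\qquad
b=\frac{2(1-\beta)\varphi(\hat\nu)}{\sqrt\beta\,\Phi(\hat\nu)}-2\sqrt\beta\,\hat\nu .
\]
Then
\[
\hat J=\frac{\Phi(\hat\nu)}{1-\beta},\qquad
\hat c=\frac{-b+\sqrt{b^2+12\log\hat J}}{3},\qquad
B^{(2)}=\frac{\hat c+b+2\sqrt\beta\,\hat\nu}{\beta}.
\]
Moreover, $B^{(2)}<B$ whenever $\Var\big((z-\nu_0)_+\big)<\beta/2$.
\end{corollary}

\begin{proof}
The first identity is (\ref{eq:stat}). If $\hat c=0$, then $\hat\nu=\nu_0$, $\hat J=1$, and $b=2\,\mE(z-\nu_0)_+/\sqrt\beta>0$, and the other two follow by substitution.

If $\hat c>0$, then $\hat c$ is a stationary point of $\psi(c)=f(c,\hat\nu,\hat\nu)$. By (\ref{eq:J}), $\partial_\lambda J=(\lambda-\nu)(J-\Phi(\nu))+\varphi(\nu)$. With the first identity this gives
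\[
\beta B^{(2)}=\psi(\hat c)=(c\psi)'(\hat c)=\hat c+b+2\sqrt\beta\,\hat\nu .
\]
Comparing with (\ref{eq:f}) yields $3\hat c^2+2b\hat c=4\log\hat J>0$, whose only positive root is the stated one.

The last claim follows from the expansion
\[
f(c,\nu_0,\nu_0)=\beta B+c\Big(\frac{\Var((z-\nu_0)_+)}{\beta}-\frac12\Big)+O(c^2),\qquad c\to0 .\qedhere
\]
\end{proof}

Numerically, the two sides of the variance condition cross at $\beta\approx0.24$, which is where \cite{Sto26} observes lifting to take effect. The second corollary contains \cite[Corollaries 2 and 4]{Sto26}.

\begin{corollary}
Let $\ell=\log(1/\beta)$. For all sufficiently small $\beta$,
\[
2\sqrt{\ell-\log2}\;\le\;\sqrt\beta\,B^{(2)}\;\le\;2\sqrt{\ell+1}.
\]
As $\beta\to0$, we have $B^{(2)}\sim2\sqrt{\ell/\beta}$ and $B\sim2\sqrt{2\ell/\beta}$.
\end{corollary}

\begin{proof}
The tail estimate $1-\Phi(u)\sim\varphi(u)/u$ gives $\nu_0\sim\sqrt{2\ell}$ and $\varphi(\nu_0)\sim\beta\nu_0$, which proves the claim about $B$. Putting $c=\lambda\sqrt\beta$ in (\ref{eq:Psi}),
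\[
\sqrt\beta\,B^{(2)}=\inf_{\lambda>0}\Gamma(\lambda),\qquad
\Gamma(\lambda)\triangleq-\frac\lambda2+\frac{2G(\beta,\lambda)}{\beta}.
\]

For the upper bound, take $\nu=\lambda/2+\ell/\lambda$. Then $J\le1+\beta$ by (\ref{eq:J}), so $\Gamma(\lambda)\le\lambda/2+2(\ell+1)/\lambda$. Now take $\lambda=2\sqrt{\ell+1}$.

For the lower bound, first let $\lambda\le\nu_0$. Then $G(\beta,\lambda)\ge G(\beta,0)=F(\beta,0,\nu_0)\ge\beta\nu_0$. So $\Gamma(\lambda)\ge\frac32\nu_0$, which exceeds $2\sqrt\ell$ for small $\beta$. Next let $\lambda>\nu_0$. For every $\nu$, the inequality $(z-\nu)_+\ge(z-\nu)\mathbf 1\{z>\lambda\}$ and the weighted arithmetic--geometric mean inequality give
\[
J(\lambda,\nu)\ge(1-\beta)+\frac12e^{\lambda^2/2-\lambda\nu}\ge\Big(\frac{e^{\lambda^2/2-\lambda\nu}}{2\beta}\Big)^{\beta}.
\]
Hence $\Gamma(\lambda)\ge\lambda/2+2(\ell-\log2)/\lambda\ge2\sqrt{\ell-\log2}$.
\end{proof}

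\section{Conclusion}

The plain and lifted bounds of \cite{Sto26} follow from a reflection, which separates rows from columns, and a threshold, which separates the coordinates. Under the tilted measure the best threshold is exceeded by $k+O(\sqrt d)$ of the $d$ coordinates, and this identifies the limits of both random duals. The threshold step is therefore asymptotically exact. Any gap between $\sqrt n\,\mE\xi$ and $B^{(2)}$ in the limit comes from the inequality $\mE\xi\le L^{(2)}$ of Theorem \ref{thm:refl}, whose sharpness we do not address.

\end{document}
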